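# Sharp lower bounds for the local convergence factor of the MAOR method for horizontal linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Convergence theorems for the modulus-based accelerated over-relaxation (**MAOR**) method give sufficient conditions on its parameters $\alpha_A,\alpha_B,\beta_A,\beta_B$. We study how far such conditions can be relaxed, even for the most favourable matrices. Let $\Omega=D_AD_B^{-1}$, and consider pairs of $H_+$-matrices in which $A$ dominates $B\Omega$ entrywise and the absolute Jacobi matrix of $A$ has spectral radius at most $\mu$. For every choice of the four parameters we find, in closed form, the smallest local convergence factor that such a pair can have at its worst nondegenerate solution. This gives the exact set of parameters for which some pair has local linear convergence at all nondegenerate solutions. For the MSOR method the set is $1/\alpha_A+1/\alpha_B>1$, an analogue of Kahan's theorem. For a single nondegenerate solution Kahan's bound fails. The exact limit on the harmonic mean of $\alpha_A$ and $\alpha_B$ in MSOR is then $2/\sqrt{1-\mu^2}$, and it is $4/(2-\mu^2)$ if the signs of $A$ and $B$ agree and $\mu\le 3/4$.

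**Keywords:** Horizontal linear complementarity problems; Modulus-based accelerated over-relaxation method; Kahan's theorem; Lower bounds.

**AMS subject classifications:** 65F10, 90C33

## 1 Introduction

For $A,B\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the horizontal linear complementarity problem HLCP$(A,B,q)$ asks for $z,w\in\mathbb R^n$ with

$$Az-Bw=q,\qquad z\ge0,\qquad w\ge0,\qquad z^Tw=0. \tag{1}$$

A solution is *nondegenerate* if $z+w>0$. The case $B=I$ is the linear complementarity problem (LCP), whose theory and applications are described in [2].

Modulus-based matrix splitting methods were introduced for the LCP by Bai [3]. Cvetković, Hadjidimos and Kostić [4] studied the parameters of the MAOR variant for $H_+$-matrices; see also the survey [5]. Mezzadri and Galligani [6] extended the methods to (1), and Zheng and Vong [7] weakened their hypotheses. From these two papers Wang [1] derived explicit ranges for the four MAOR parameters. These convergence conditions are all sufficient conditions. Wang also observed convergence with a relaxation parameter larger than 2, and left the gap open.

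For linear systems there is a classical limit to any improvement. Kahan [8] proved that the SOR matrix with parameter $\omega$ has spectral radius at least $|1-\omega|$, whatever the coefficient matrix. For the AOR method of Hadjidimos [9], a necessary condition on the parameters was given by Yeyios [10]; see also [11]. Kahan's argument uses the triangularity of both matrices of the splitting. The local linearizations of the modulus-based iteration lose this property, and we shall see that his conclusion can fail for them.

This paper proves lower bounds that hold for *every* pair in the matrix classes of [1]. They therefore also restrict convergence criteria designed for one particular pair. For $\Omega=D_AD_B^{-1}$, the choice used in the experiments of [1], we obtain:

- the best possible local convergence factor at the worst nondegenerate solution, for all values of the four parameters (Theorem 3.1), and the resulting exact parameter region (Corollary 3.1);
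- the exact limit of over-relaxation for local linear convergence of MSOR at a single nondegenerate solution (Theorem 3.2). Under the sign condition of [1], we prove exactness for Jacobi radii up to $3/4$.

Theorem 3.3 gives lower bounds for other $\Omega$, without a claim of sharpness.

Several ingredients have a history. Exact parameter domains for $H$-matrices with a given Jacobi radius were studied for SSOR by Neumaier and Varga [12]. Expanding a determinant over column representatives is standard in the theory of (1), see [13]. Inequality (7) below is a determinant bound of Ostrowski's type [14], and the eigenvalue relation for our extremal $2\times2$ matrices is that of [9]. When $B\Omega=A$, the iteration is the linear AOR method. In that case the part of Theorem 3.1 not involving $\mu$ is Kahan's argument applied to an extrapolated SOR method, and we claim no novelty for it. To our knowledge, the bounds for $B\Omega\ne A$ and the sharp dependence on $\mu$ are new.

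Section 2 describes the method and two tools. Section 3 contains the theorems, Section 4 gives examples, and Section 5 concludes.

## 2 The MAOR iterative method

Absolute values and inequalities are entrywise, and $x_\pm=(|x|\pm x)/2$. Throughout, $A$ and $B$ have positive diagonals. We write $A=D_A-L_A-U_A$, with $D_A$ diagonal, $L_A$ strictly lower triangular and $U_A$ strictly upper triangular, and similarly for $B$. Put

$$\rho_A=\rho\big(D_A^{-1}|L_A+U_A|\big),$$

where $\rho(\cdot)$ is the spectral radius. Then $A$ is an $H_+$-matrix exactly when $\rho_A<1$.

Let $\Omega$ be a positive diagonal matrix and let $\gamma>0$. We allow all parameters $\alpha_A,\alpha_B>0$ and $\beta_A,\beta_B\ge0$, and set

$$M=\frac{D_A-\beta_AL_A}{\alpha_A}+\frac{D_B-\beta_BL_B}{\alpha_B}\,\Omega .$$

In residual form, the MAOR method of [1, 6] reads as follows.

**Algorithm 2.1** *Starting from $x^{(0)}\in\mathbb R^n$, solve*

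$$M\big(x^{(k+1)}-x^{(k)}\big)=\gamma q-2Ax^{(k)}_++2B\Omega x^{(k)}_-,\qquad k=0,1,\dots, \tag{2}$$

*and put $z^{(k)}=\frac2\gamma x^{(k)}_+$ and $w^{(k)}=\frac2\gamma\Omega x^{(k)}_-$.*

The fixed points of (2) correspond bijectively to the solutions of (1). The **MSOR** method is the case $\beta_A=\alpha_A$, $\beta_B=\alpha_B$. The analysis in [1] uses the domination condition

$$|b_{ij}|\,\Omega_{jj}\le|a_{ij}|\qquad(i\ne j) \tag{3}$$

and, in its first theorem, the sign condition

$$a_{ij}b_{ij}\ge0\qquad(i\ne j). \tag{4}$$

**Theorem 2.1** ([1, Theorem 3.1]) *Let $A,B$ be $H_+$-matrices, let $\Omega\ge D_AD_B^{-1}$, and assume (3) and (4). Suppose that $\beta_B\le\alpha_B\le1$, and that either $\beta_A\le\alpha_A<2/(1+\rho_A)$ or $2\rho_A\beta_A<\alpha_A<\beta_A<2-2\rho_A\beta_A$. Then Algorithm 2.1 converges from every initial vector.*

We quote this theorem only for comparison.

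For $J\subseteq\{1,\dots,n\}$, let $R_J$ be the matrix whose $j$th column is that of $A$ if $j\in J$, and that of $B\Omega$ otherwise.

**Theorem 2.2** ([13]) *If $\det R_J>0$ for every $J$, then (1) has exactly one solution for every $q$.*

On the orthant $\{x:\ x_j\ge0\ (j\in J),\ x_j\le0\ (j\notin J)\}$, one step of (2) is an affine map with linear part

$$T_J=I-2M^{-1}R_J .$$

A nondegenerate solution corresponds to a fixed point $x^*$ in the interior of one orthant. We call the corresponding $J$ its *pattern*, and $\rho(T_J)$ its *local convergence factor*. The solution is *stable* if $\rho(T_J)<1$.

Every pattern occurs: choose $x^*$ inside the orthant and put $q=\frac2\gamma R_Jx^*$. Hence the local convergence factor at the worst nondegenerate solution is

$$r(A,B)=\max_J\rho(T_J).$$

The following standard facts explain these terms.

**Lemma 2.1** *Let $x^*$ correspond to a nondegenerate solution with pattern $J$. Consider the estimate*

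$$\|x^{(k)}-x^*\|\le K\tau^k\|x^{(0)}-x^*\|\quad\text{for all }k\text{ and all }x^{(0)}\text{ near }x^*. \tag{5}$$

*(1) If the solution is stable, then (5) holds for some $K$ and some $\tau<1$.*

*(2) If (5) holds, then $\tau\ge\rho(T_J)$.*

*(3) If the solution is not stable and all $2^n$ matrices $T_{J'}$ are nonsingular, then the initial vectors with $x^{(k)}\to x^*$ form a set of Lebesgue measure zero.*

**Proof:** For (1), use a norm in which $\|T_J\|<1$. For (2), fix $k$. If $x^{(0)}$ is close enough to $x^*$, then $x^{(k)}-x^*=T_J^k(x^{(0)}-x^*)$. Thus $\|T_J^k\|\le K\tau^k$ for every $k$, and $\rho(T_J)\le\tau$.

For (3), the subspace $V=\{v:T_J^kv\to0\}$ is proper. A sequence converging to $x^*$ eventually stays in the orthant of $x^*$, so it enters the null set $x^*+V$. The iteration map has finitely many affine pieces, all invertible, so preimages of null sets are null. The initial vectors in question therefore lie in a countable union of null sets. ■

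The nonsingularity assumption in (3) excludes few parameters. Multiplying all four parameters by $\kappa>0$ divides the diagonal of $M$ by $\kappa$ and leaves its other entries unchanged. So $\det(M-2R_J)$ is a polynomial of degree $n$ in $1/\kappa$. For given $A,B,\Omega$, each ray in parameter space thus contains at most $n2^n$ exceptional points.

Our second tool reduces determinants to cycles. The graph of a matrix $G=(g_{ij})$ has an arc $(i,j)$ whenever $g_{ij}\ne0$.

**Lemma 2.2** *Let $G\ge0$ be an $n\times n$ matrix with zero diagonal and $\rho(G)\le\mu$, where $0<\mu<1$. There are weights $\pi_\Gamma\ge0$ with sum 1, indexed by the families $\Gamma$ of vertex-disjoint directed cycles in the graph of $G$, such that for all scalars $s$ and $f_{ij}$,*

$$\det\big(sI-(g_{ij}f_{ij})\big)=\sum_\Gamma\pi_\Gamma\,s^{\,n-|\Gamma|}\prod_{\sigma\in\Gamma}\Big(s^{|\sigma|}-\mu^{|\sigma|}\prod_{(i,j)\in\sigma}f_{ij}\Big). \tag{6}$$

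*Here $|\sigma|\ge2$ is the length of $\sigma$, and $|\Gamma|$ is the number of vertices covered by $\Gamma$. In particular, every real matrix $X$ with $|X|\le G$ satisfies*

$$\det(I-X)\ge(1-\mu^2)^{n/2}. \tag{7}$$

**Proof:** Entries joining different strongly connected components do not affect the determinant, so we delete them. The Perron–Frobenius theorem, applied to each component, then gives $v>0$ with $Gv\le\mu v$. After a diagonal similarity we may assume $\sum_jg_{ij}\le\mu$ for all $i$.

Row $i$ of the matrix in (6) is now a convex combination of the rows $se_i^T-\mu f_{ij}e_j^T$, with weights $g_{ij}/\mu$, and the row $se_i^T$, with the remaining weight. Expand the determinant by multilinearity. Each resulting matrix has at most one off-diagonal entry in each row. The strongly connected components of the selected arcs are therefore cycles and single vertices, and the determinant is a product of the form shown. This proves (6).

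For (7), take $s=1$ and $|f_{ij}|\le1$. Each cycle contributes a factor of at least $1-\mu^2$, and a family has at most $n/2$ cycles. ■

## 3 Main Results

Fix $0<\mu<1$. Until Theorem 3.3 we take $\Omega=D_AD_B^{-1}$.

Let $\mathcal H_\mu$ be the set of pairs $(A,B)$ of $H_+$-matrices, of any order, that satisfy $\rho_A\le\mu$ and (3). Let $\mathcal H_\mu^+$ be the subset that also satisfies (4). These are the matrix classes of Theorems 3.2 and 3.1 of [1], respectively. Define

$$\omega=\frac{2\alpha_A\alpha_B}{\alpha_A+\alpha_B},\qquad \beta=\frac{\alpha_B\beta_A+\alpha_A\beta_B}{\alpha_A+\alpha_B}. \tag{8}$$

Thus $\omega$ is the harmonic mean of $\alpha_A$ and $\alpha_B$, and $\beta=\omega$ for MSOR.

If $\beta$ lies strictly between $1$ and $\omega$, put

$$r_*=\max\Big\{\Big(1+\omega-\frac{2\omega}{\beta}\Big)^2,\ (1-\omega)^2-\mu^2\omega\,|\omega-\beta|\Big\}^{1/2}.$$

In all other cases put $r_*=|1-\omega|$.

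**Theorem 3.1** *Let $\Omega=D_AD_B^{-1}$, $\alpha_A,\alpha_B>0$ and $\beta_A,\beta_B\ge0$. Then*

$$r(A,B)\ge r_*\qquad\text{for every }(A,B)\in\mathcal H_\mu .$$

*Equality holds for a pair of order 2 in $\mathcal H^+_\mu$ with $A=B$.*

**Proof:** *Step 1: normalization.* Write $D_A^{-1}A=I-C$ and $D_A^{-1}B\Omega=I-E$. The matrices $C$ and $E$ have zero diagonals, $|E|\le|C|$, and $\rho(|C|)\le\mu$. Also $D_A^{-1}R_J=I-C_J$, where $C_J$ takes its columns from $C$ on $J$ and from $E$ elsewhere. Let

$$t=\frac{\beta_A/\alpha_A}{\beta_A/\alpha_A+\beta_B/\alpha_B}\in[0,1],$$

with $t=1/2$ if $\beta=0$. Let $L$ be the strictly lower triangular part of $tC+(1-t)E$. Then $|C_J|\le|C|$, $|L|\le|C|$, and

$$\tfrac12D_A^{-1}M=\tfrac1\omega(I-\beta L).$$

Put $c=1-\omega$. Since $\det(I-\beta L)=1$, the characteristic polynomial of $T_J$ is

$$p_J(\lambda)=\det\big((\lambda-c)I-\omega C_J-\beta(\lambda-1)L\big). \tag{9}$$

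*Step 2: two estimates valid for every pattern.* By (7),

$$p_J(1)=\omega^n\det(I-C_J)\ge\omega^n(1-\mu^2)^{n/2}. \tag{10}$$

Next, apply (6) to (9) with $G=|C|$, $s=\lambda-c$ and

$$f_{ij}(\lambda)=\frac{\omega(C_J)_{ij}+\beta(\lambda-1)L_{ij}}{g_{ij}}\qquad(g_{ij}>0). \tag{11}$$

For $i<j$, this is a constant of modulus at most $\omega$. For $i>j$, it has degree at most one, and its coefficient of $\lambda$ has modulus at most $\beta$.

Every cycle has an arc with $i<j$. So the factor in (6) belonging to a cycle of length $k$ is monic of degree $k$, and the sum of its roots differs from $kc$ by at most $\omega\beta^{k-1}\mu^k$. For $\beta\le1$ this is at most $\omega\beta\mu^2$. A family has at most $n/2$ cycles. Comparing coefficients of $\lambda^{n-1}$ gives

$$\Big|\frac1n\operatorname{tr}T_J-c\Big|\le\frac{\omega\beta\mu^2}{2}\qquad(0\le\beta\le1). \tag{12}$$

Write $r=r(A,B)$. For $\beta=0$, (12) gives $r\ge|c|=r_*$. In Steps 3 and 4 we assume $\beta>0$.

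*Step 3: averaging over the patterns.* Put $\lambda_0=1-\omega/\beta$. By (9),

$$p_J(\lambda_0)=\det\big((\lambda_0-c)I-\omega(C_J-L)\big).$$

The determinant is linear in each column, and $tC+(1-t)E-L$ is strictly upper triangular. Therefore

$$\sum_Jt^{|J|}(1-t)^{n-|J|}\,p_J(\lambda_0)=\det\big((\lambda_0-c)I-\omega(tC+(1-t)E-L)\big)=(\lambda_0-c)^n. \tag{13}$$

The weights are nonnegative and sum to 1. So some pattern $J_0$ satisfies

$$|p_{J_0}(\lambda_0)|\ge|\lambda_0-c|^n. \tag{14}$$

All roots of $p_{J_0}$ have modulus at most $r$, whence $|\lambda_0-c|\le|\lambda_0|+r$.

We also have $|\lambda_0-c|\ge|\lambda_0|-r$. This is trivial if $r\ge|\lambda_0|$. If $r<|\lambda_0|$, then for every $J$ the number

$$p_J(\lambda_0)/\lambda_0^n=\prod_i(1-\lambda_i/\lambda_0),$$

where the $\lambda_i$ are the roots of $p_J$, is positive and at least $(1-r/|\lambda_0|)^n$. The claim then follows from (13). Together the two inequalities give

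$$r\ge\big|\,|\lambda_0-c|-|\lambda_0|\,\big|. \tag{15}$$

Now $\lambda_0$ lies strictly between $0$ and $c$ exactly when $\beta$ lies strictly between $1$ and $\omega$. In that case the right side of (15) equals $|c-2\lambda_0|=|1+\omega-2\omega/\beta|$. Otherwise it equals $|c|=r_*$.

*Step 4: the term containing $\mu$.* Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $T_{J_0}$. The inequality of arithmetic and geometric means, with (14) and (10), yields

$$\frac1n\sum_i|\lambda_i-\lambda_0|^2\ge(c-\lambda_0)^2,\qquad \frac1n\sum_i|\lambda_i-1|^2\ge(c-1)^2-\omega^2\mu^2. \tag{16}$$

(i) Let $1<\beta<\omega$, so that $\lambda_0<0$. Every $\lambda\in\mathbb C$ satisfies

$$(1-\lambda_0)|\lambda|^2=|\lambda-\lambda_0|^2-\lambda_0|\lambda-1|^2+\lambda_0(1-\lambda_0).$$

Average this identity over the $\lambda_i$ and subtract its value at $\lambda=c$. By (16),

$$(1-\lambda_0)(r^2-c^2)\ge\lambda_0\omega^2\mu^2 .$$

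Since $\lambda_0/(1-\lambda_0)=(\beta-\omega)/\omega$, we get $r^2\ge c^2-\mu^2\omega(\omega-\beta)$.

(ii) Let $\omega<\beta<1$, so that $\lambda_0>0$. Treat the identity

$$|\lambda|^2=|\lambda-\lambda_0|^2+2\lambda_0\operatorname{Re}\lambda-\lambda_0^2$$

in the same way. By (16) and (12),

$$r^2-c^2\ge2\lambda_0\Big(\frac1n\operatorname{tr}T_{J_0}-c\Big)\ge-\lambda_0\omega\beta\mu^2=-\mu^2\omega(\beta-\omega).$$

This completes the proof that $r\ge r_*$.

*Step 5: equality.* Take

$$A=B=\begin{pmatrix}1&-m\\-1&1\end{pmatrix},\qquad|m|\le\mu^2 .$$

This pair lies in $\mathcal H_\mu^+$, and all the $T_J$ coincide. The choice $m=0$ gives $r=|c|$.

It remains to treat $\beta$ strictly between $1$ and $\omega$. With $y=\omega\beta m$, (9) becomes

$$p_J(\lambda)=(\lambda-c)^2-y(\lambda-\lambda_0).$$

Its discriminant is $y(y-y_0)$, where $y_0=4(\lambda_0-c)$ and $y_0\lambda_0<0$. For $y$ between $0$ and $y_0$, the roots are conjugate or equal. Their squared modulus is then $c^2+y\lambda_0=c^2-|y||\lambda_0|$. Choose $y$ with the sign of $y_0$ and with $|y|=\min\{|y_0|,\omega\beta\mu^2\}$. Then

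$$r^2=\max\big\{(c-2\lambda_0)^2,\ c^2-\mu^2\omega|\omega-\beta|\big\}=r_*^2 .\qquad■$$

**Corollary 3.1** *Let $\Omega=D_AD_B^{-1}$, and consider the condition*

$$\omega<2\qquad\text{or}\qquad\Big(\ \beta>\frac{2\omega}{\omega+2}\ \text{ and }\ (1-\mu^2)\,\omega+\mu^2\beta<2\ \Big). \tag{17}$$

*(1) If (17) holds, there is a pair in $\mathcal H_\mu^+$ for which the MAOR method converges for every $q$ and every initial vector.*

*(2) If (17) fails, then every pair in $\mathcal H_\mu$ has a nonempty open cone of vectors $q$ for which the unique solution is nondegenerate and not stable. If moreover no $T_J$ is singular, then for these $q$ the method fails to converge from almost every initial vector.*

*For the MSOR method, (17) is equivalent to $1/\alpha_A+1/\alpha_B>1$.*

**Proof:** We first show that (17) is equivalent to $r_*<1$. Step 5 shows that $r_*\le|1-\omega|$, which settles $\omega<2$. For $\omega\ge2$, we have $r_*<1$ exactly when

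$$1<\beta<\omega,\qquad \frac{2\omega}{\omega+2}<\beta<2,\qquad \omega-2<\mu^2(\omega-\beta).$$

These conditions include the two inequalities in parentheses in (17). Conversely, for $\omega\ge2$ those two inequalities force $1<\beta<2$, so all three conditions hold.

For the extremal pair of Theorem 3.1, the iteration is affine on the whole space and its linear part has spectral radius $r_*$. This proves (1).

For (2), inequality (10) and Theorem 2.2 give unique solvability. By Theorem 3.1, some $J$ has $\rho(T_J)\ge1$. The required cone is the image of the corresponding open orthant under $R_J$. Any limit of the iteration is its unique fixed point, so Lemma 2.1(3) gives the assertion about almost every initial vector.

Finally, for $\beta=\omega$ condition (17) reduces to $\omega<2$. ■

**Remark 3.1** By Lemma 2.1(2), no additional hypothesis on a pair in $\mathcal H_\mu$ can give an estimate (5) with $\tau<r_*$ for all $q$. The region (17) is therefore the outer limit for any such improvement of Theorem 2.1 with $\Omega=D_AD_B^{-1}$. Its part with $\omega\ge2$ is a curved triangle in the $(\omega,\beta)$-plane, with vertices

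$$(2,1),\qquad(2,2),\qquad\Big(\frac{2}{\sqrt{1-\mu^2}},\ \frac{2}{1+\sqrt{1-\mu^2}}\Big).$$

Identity (13) controls only an average over the patterns, so one particular solution may behave better. The next theorem measures by how much.

**Theorem 3.2** *Let $\Omega=D_AD_B^{-1}$.*

*(1) For every pair in $\mathcal H_\mu$, all MAOR parameters and every pattern $J$,*

$$\rho(T_J)\ge\omega\sqrt{1-\mu^2}-1 .$$

*(2) Some problem with $(A,B)\in\mathcal H_\mu$ has a nondegenerate solution that is stable for MSOR if and only if $\omega<2/\sqrt{1-\mu^2}$.*

*(3) Let $\mu\le3/4$. Some problem with $(A,B)\in\mathcal H_\mu^+$ has a nondegenerate solution that is stable for MSOR if and only if $\omega<4/(2-\mu^2)$.*

**Proof:** We have $|p_J(1)|\le(1+\rho(T_J))^n$. So (10) gives (1), and with it the necessity in (2).

*Sufficiency in (2) and (3).* Take $J=\{1,2\}$ and

$$A=\begin{pmatrix}1&-\mu\\-\mu&1\end{pmatrix},\qquad B=\begin{pmatrix}1&0\\-\delta\mu&1\end{pmatrix},\qquad|\delta|\le1 .$$

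This pair lies in $\mathcal H_\mu$, and in $\mathcal H_\mu^+$ if $\delta\ge0$. For MSOR we have $\beta=\omega$ and $t=1/2$, so

$$p_J(\lambda)=(\lambda-1+\omega)^2-\omega^2\mu^2\Big(1+\frac{1+\delta}{2}(\lambda-1)\Big).$$

In (2), the case $\omega<2$ is covered by $A=B=I$. For $2\le\omega<2/\sqrt{1-\mu^2}$, define $\delta\in(-1,1)$ by

$$\frac{(1+\delta)\,\omega}{2}=\frac{2}{1+\sqrt{1-\mu^2}} .$$

Then $p_J(\lambda)=\big(\lambda-1+\omega\sqrt{1-\mu^2}\big)^2$, whose root lies in $(-1,1)$.

In (3), let $\omega<4/(2-\mu^2)$ and take $\delta>0$ small. Then $p_J(1)>0$, and

$$p_J(-1)=(\omega-2)^2+\delta\omega^2\mu^2>0,\qquad p_J(0)=(\omega-1)^2-\tfrac{1-\delta}{2}\,\omega^2\mu^2<1 .$$

These three inequalities place both roots of a real monic quadratic in the open unit disc.

*Necessity in (3).* Suppose that $\omega\ge4/(2-\mu^2)$, that is, $1-2/\omega\ge\mu^2/2$. For $k\ge2$, consecutive terms of the sequence $(1-1/k)\mu^k$ have ratio $\mu k^2/(k^2-1)\le4\mu/3\le1$. Hence

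$$(k-1)\mu^k\le k\,(1-2/\omega)\qquad(k\ge2). \tag{18}$$

For a polynomial $h$ of degree at most $k$, put $\partial_kh=2h'(1)-k\,h(1)$. This operation obeys the product rule

$$\partial_{k+l}(h_1h_2)=(\partial_kh_1)\,h_2(1)+h_1(1)\,\partial_lh_2 .$$

Fix a pair in $\mathcal H_\mu^+$ and a pattern $J$ with complement $J^c$. On each arc of $G=|C|$, let $\varepsilon_{ij}$ be the sign of $C_{ij}$. By (3) and (4), we can write

$$(C_J)_{ij}=g_{ij}\varepsilon_{ij}u_{ij},\qquad(C_{J^c})_{ij}=g_{ij}\varepsilon_{ij}v_{ij},\qquad u_{ij},v_{ij}\in[0,1].$$

For MSOR, $L$ is the strictly lower triangular part of $(C_J+C_{J^c})/2$. The polynomials (11) therefore satisfy

$$f_{ij}(1)=\omega\varepsilon_{ij}u_{ij},\qquad \partial_1f_{ij}=\begin{cases}-\omega\varepsilon_{ij}u_{ij},&i<j,\\ \phantom{-}\omega\varepsilon_{ij}v_{ij},&i>j.\end{cases}$$

Let $\sigma$ be a cycle of length $k$. By the product rule,

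$$\partial_k\prod_\sigma f_{ij}=\pm\,\omega^k(S_1-S_2),$$

where $S_1$ has one term in $[0,1]$ for each arc with $i>j$, and $S_2$ has one such term for each arc with $i<j$. Both kinds of arc occur, so $|S_1-S_2|\le k-1$. Thus the cycle factor $h=(\lambda-c)^k-\mu^k\prod_\sigma f_{ij}$ satisfies $h(1)>0$ and, by (18),

$$\partial_kh\le\omega^k\big[k(2/\omega-1)+(k-1)\mu^k\big]\le0 .$$

The factor $\lambda-c$ is also positive at $1$, and $\partial_1(\lambda-c)=2-\omega<0$. From (6) and the product rule we get $\partial_np_J\le0$. In terms of the eigenvalues $\lambda_i$ of $T_J$, this says

$$\sum_i\frac1{1-\lambda_i}=\frac{p_J'(1)}{p_J(1)}\le\frac n2 .$$

But $\operatorname{Re}\frac1{1-\lambda}>\frac12$ whenever $|\lambda|<1$. Hence $\rho(T_J)\ge1$. ■

Two of these restrictions persist when $\Omega$ is changed.

**Theorem 3.3** *Let $A,B$ have positive diagonals, and let $\Omega$ be any positive diagonal matrix.*

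*(1) The MSOR method satisfies*

$$r(A,B)\ge\prod_{j=1}^n|1-\omega_j|^{1/n},\qquad\omega_j=\frac{a_{jj}+b_{jj}\Omega_{jj}}{a_{jj}/\alpha_A+b_{jj}\Omega_{jj}/\alpha_B}.$$

*In particular, $r(A,B)\ge1$ if $\alpha_A\ge2$ and $\alpha_B\ge2$.*

*(2) If $\rho_A\le\mu$, $\Omega\ge D_AD_B^{-1}$ and (3) holds, then the MAOR method satisfies $r(A,B)\ge\omega\sqrt{1-\mu^2}-1$, with $\omega$ as in (8).*

**Proof:** (1) By multilinearity in the columns,

$$2^{-n}\sum_J\det T_J=\frac{\det(M-A-B\Omega)}{\det M}.$$

For MSOR, $M$ is lower triangular and $M-A-B\Omega$ is upper triangular. The quotient is therefore $\prod_j(1-\omega_j)$, and some $J$ has $|\det T_J|\ge\prod_j|1-\omega_j|$. Each $\omega_j$ is a weighted harmonic mean of $\alpha_A$ and $\alpha_B$, which gives the last assertion.

(2) Take $J=\emptyset$. The matrix $X=I-(D_B\Omega)^{-1}B\Omega$ satisfies $|X|\le D_A^{-1}|L_A+U_A|$, and $M_{jj}\le2b_{jj}\Omega_{jj}/\omega$. By (7),

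$$(1+\rho(T_\emptyset))^n\ge\det(I-T_\emptyset)=\det(I-X)\prod_j\frac{2b_{jj}\Omega_{jj}}{M_{jj}}\ge\omega^n(1-\mu^2)^{n/2}.\qquad■$$

## 4 Numerical Examples

The examples below are worked out exactly, with $\gamma=2$ and $\Omega=D_AD_B^{-1}=I$. The first shows that, for a single right-hand side, Kahan's bound can fail even for global convergence.

**Example 4.1** For $\alpha\ge2$, let

$$A=\begin{pmatrix}\alpha&1-\alpha\\-1-\alpha&\alpha\end{pmatrix},\qquad B=\begin{pmatrix}\alpha&1-\alpha\\\alpha-3&\alpha\end{pmatrix}.$$

This pair lies in $\mathcal H_\mu$ with $\mu^2=1-\alpha^{-2}$, and in $\mathcal H_\mu^+$ when $\alpha\le3$. Apply MSOR with $\alpha_A=\alpha_B=\alpha$, so that $M=\begin{pmatrix}2&0\\-4&2\end{pmatrix}$. In terms of $d=x_2-x_1$, iteration (2) becomes

$$x_1^{(k+1)}=q_1+(\alpha-1)d^{(k)},\qquad d^{(k+1)}=q_1+q_2+2(\alpha-1)\big(x_1^{(k)}\big)_- .$$

With $\xi=\alpha q_1+(\alpha-1)q_2$, it follows that

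$$x_1^{(k+2)}=\xi+2(\alpha-1)^2\big(x_1^{(k)}\big)_- .$$

If $\xi\ge0$, then $x_1^{(k)}\ge0$ for $k\ge2$. Hence $d^{(k)}=q_1+q_2$ for $k\ge3$, and $x_1^{(k)}=\xi$ for $k\ge4$. So MSOR reaches the exact solution in at most four steps from every initial vector, however large $\alpha$ is. At nondegenerate solutions this attains the bound $0$ of Theorem 3.2(1).

If $\xi<0$ and $x_1^{(0)}=\xi$, then $x_1^{(2k)}$ alternates between $\xi$ and $(1-2(\alpha-1)^2)\xi$. The same method then fails, in agreement with Corollary 3.1.

**Example 4.2** Let

$$A=\begin{pmatrix}3&-2\\-4&3\end{pmatrix},\qquad B=\begin{pmatrix}3&-2\\-4+\epsilon&3\end{pmatrix},\qquad\alpha_A=\alpha_B=3,\qquad\beta_A=\beta_B=\tfrac32 .$$

Here $\rho_A^2=8/9$, and $(\omega,\beta)=(3,3/2)$ satisfies (17) with $\mu=\rho_A$. For $\epsilon=0$, every $T_J$ equals the nilpotent matrix $\begin{pmatrix}-2&2\\-2&2\end{pmatrix}$.

Choose a norm in which this matrix is a strict contraction. For small $\epsilon>0$, all four matrices $T_J$ remain strict contractions in that norm, and hence so does the continuous piecewise affine map (2). Thus MAOR converges for all $q$ and all initial vectors on a pair with $A\ne B$, although both relaxation parameters equal 3.

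Table 1 compares the limits for MSOR with the sufficient bound in Theorem 2.1.

Table 1: Bounds for MSOR with $\Omega=D_AD_B^{-1}$, rounded to three decimals

| | Formula | $\mu=0.25$ | $\mu=0.5$ | $\mu=0.75$ |
|---|---|---|---|---|
| Sufficient bound on $\alpha_A$ when $\alpha_B\le1$ [1] | $2/(1+\mu)$ | 1.600 | 1.333 | 1.143 |
| Limit on $\omega$: one pair, all $q$ | $2$ | 2.000 | 2.000 | 2.000 |
| Limit on $\omega$: one solution, class $\mathcal H_\mu^+$ | $4/(2-\mu^2)$ | 2.065 | 2.286 | 2.783 |
| Limit on $\omega$: one solution, class $\mathcal H_\mu$ | $2/\sqrt{1-\mu^2}$ | 2.066 | 2.309 | 3.024 |

The normalization (8) also accounts for the successful choice $(\alpha_A,\alpha_B)=(0.8,2.1)$ reported in [1]. With $\Omega=D_AD_B^{-1}$, the MSOR matrix $M$ depends on the two parameters only through $\omega$. That choice therefore generates the same iterates as $\alpha_A=\alpha_B=168/145\approx1.16$.

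## 5 Conclusion

For $\Omega=D_AD_B^{-1}$ and the $H_+$-matrix classes of [1], we determined the smallest local convergence factor that the MAOR method can have at its worst nondegenerate solution. Condition (17) describes exactly the parameters for which some pair has all its nondegenerate solutions stable. For MSOR this is Kahan's bound 2 on the harmonic mean of $\alpha_A$ and $\alpha_B$, while a single solution can remain stable up to the larger limits of Theorem 3.2.

We have not determined whether Theorem 3.2(3) holds for $\mu>3/4$, what the exact region is for other $\Omega$, or what the limits are at a single degenerate solution. At the exceptional parameters for which some $T_J$ is singular, our results exclude a linear error estimate (5) with $\tau<1$ at an unstable solution, but they do not exclude convergence without such an estimate.

## References

[1] Z.-R. Wang. On the choice of parameters in MAOR iterative method for solving horizonal linear complementarity problems. Manuscript.

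[2] R.W. Cottle, J.-S. Pang, R.E. Stone. The Linear Complementarity Problem[M]. SIAM, Philadelphia, 2009.

[3] Z.-Z. Bai. Modulus-based matrix splitting iteration methods for linear complementarity problems[J]. Numer. Linear Algebra Appl., 2010, 17: 917-933.

[4] Lj. Cvetković, A. Hadjidimos, V. Kostić. On the choice of parameters in MAOR type splitting methods for the linear complementarity problem[J]. Numer. Algor., 2014, 67: 793-806.

[5] B. Kumar, A.K.S. Sengar, Deepmala. Projection-based and modulus-based equivalent reformulations of the linear complementarity problem and corresponding iterative methods: a review. arXiv:2611.23948, 2026.

[6] F. Mezzadri, E. Galligani. Modulus-based matrix splitting methods for horizontal linear complementarity problems[J]. Numer. Algor., 2020, 83: 201-219.

[7] H. Zheng, S. Vong. On convergence of the modulus-based matrix splitting iteration method for horizontal linear complementarity problems of $H_+$-matrices[J]. Appl. Math. Comput., 2020, 369: 124890.

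[8] W. Kahan. Gauss–Seidel Methods of Solving Large Systems of Linear Equations[D]. University of Toronto, 1958.

[9] A. Hadjidimos. Accelerated overrelaxation method[J]. Math. Comp., 1978, 32: 149-157.

[10] A. Yeyios. A necessary condition for the convergence of the accelerated overrelaxation (AOR) method[J]. J. Comput. Appl. Math., 1989, 26: 371-373.

[11] D. Herceg, Lj. Cvetković. Convergence of the accelerated overrelaxation method[J]. Aplikace Matematiky, 1989, 34: 475-479.

[12] A. Neumaier, R.S. Varga. Exact convergence and divergence domains for the symmetric successive overrelaxation iterative (SSOR) method applied to $H$-matrices[J]. Linear Algebra Appl., 1984, 58: 261-272.

[13] R. Sznajder, M.S. Gowda. Generalizations of $P_0$- and $P$-properties; extended vertical and horizontal linear complementarity problems[J]. Linear Algebra Appl., 1995, 223/224: 695-715.

[14] A.M. Ostrowski. Note on bounds for determinants with dominant principal diagonal[J]. Proc. Amer. Math. Soc., 1952, 3: 26-30.
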